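# Estimates of Performance Sensitivity from One Coordinate of an Unknown Generic System with Additive Noise and Bounded Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—A stable system with nondegenerate additive noise has an unknown smooth drift with bounded derivatives. One coordinate is recorded. A control parameter acts on that coordinate in a known way but is never varied. We prove that, under a rank condition, the law of the record determines the drift up to a rigid motion of the hidden coordinates, among all such systems of no larger order. Any drift in the class satisfies the condition after almost every perturbation from a fixed finite-dimensional space. For systems satisfying the condition, we construct a strongly consistent estimate of the performance sensitivity that needs no model, only a bound on the order. In a finite-dimensional affine family of bounded smooth perturbations, the rate $T^{-1/2}$ is attained at almost every parameter satisfying the condition. If either the rank condition or the bound on the order is omitted, the record need not determine even the sign of the sensitivity.

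## I. Introduction

Let the state of a system be $x=(y,z)$, where $y\in\mathbb R$ is recorded and $z\in\mathbb R^m$ is hidden. Suppose that

$$dx=[f(x)+\theta\, b(y)e_0]\,dt+dw. \tag{1}$$

Here $w$ is a standard Wiener process in $\mathbb R^{m+1}$, $e_0$ is the unit vector in the direction of $y$, and $\theta$ is a control parameter. The gain $b$ is known, bounded, and Lipschitz. Given a Borel function $L$ of polynomial growth, the performance and its sensitivity are

$$J_f(\theta)=\lim_{T\to\infty}\frac1T\int_0^T L(y(t))\,dt,\qquad s(f)=J_f'(0).$$

Cao [1] compared three estimates of such a derivative. He stressed the one that uses a single trajectory, because a running plant often cannot be experimented on. He concluded that the trajectory already carries the information about the sensitivity. His estimate, however, integrates the linearized dynamics along the full state, so it needs both the model and the hidden coordinates. We ask whether the information is present in the record itself. Does $y$, observed only at $\theta=0$, determine $s(f)$ when $f$ is unknown?

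For linear systems it does not. A stationary Gaussian record reveals only its mean and spectral density, and different shaping filters of one spectral density respond differently to a force. We show that this behavior is exceptional.

Section II defines the class of drifts (smooth, stable, with bounded derivatives) and a rank condition called regularity. Section III proves four results for this class.

1. The output law of a regular system determines its drift, up to a rigid motion of $z$, among all systems with no more hidden coordinates.
2. For every $m\ge1$, any drift becomes regular after almost every perturbation from a fixed finite-dimensional space.
3. Given a bound on $m$, one estimate of $s(f)$ is strongly consistent for all regular systems. In affine families of bounded smooth perturbations, the rate $T^{-1/2}$ is attained at almost every regular parameter.
4. Every system can be imitated by one with a single extra hidden coordinate whose sensitivity to a constant force is multiplied by any prescribed number in $(-1,1)$.

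Section IV gives two linear systems with the same output law and sensitivities $+1$ and $-1$. An arbitrarily small sinusoidal term makes each of them regular.

Later work on steady-state sensitivities of diffusions includes tangent processes [2], likelihood ratios [3], and couplings [4]. These methods use a known model. For reversible systems, the fluctuation–dissipation theorem [5] expresses the response through correlations of the record. The difficulties caused by hidden variables away from equilibrium are described in [6], and the impossibility result for linear systems is given in [7]; see also [8]. Identifiability from moments is studied in [9] for linear systems and for certain two-dimensional nonlinear parametric models. That departures from the linear Gaussian model can remove ambiguities is familiar from deconvolution [10] and causal discovery [11].

Other reconstruction methods use information that is absent here. Embedding theorems [12], [13] concern deterministic dynamics or a given forcing sequence. Nonlinear realization theory [14], [15] starts from an input–output map. The quadratic variation of a nonlinear output can reveal hidden coordinates [16], but the quadratic variation of $y$ is simply $t$. Indeed, $z(t)$ has a positive conditional density given any finite record. We know of no earlier nonparametric uniqueness theorem for (1), where the sensor is a prescribed coordinate, the dynamics need not be reversible, and $y$ and $z$ drive each other.

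The proof works in the Lie algebra generated by $y$ and the generator of the process, a close relative of the estimation algebra of Brockett and Mitter [17]. The main idea is to find elements of this algebra that are multiplication operators in every competing model at once. We construct them with Razmyslov's technique of multiply alternating polynomials [18], together with a weight count of the kind used in [18], [19].

## II. The System and a Rank Condition

Let $\mathcal S_m^k$ be the set of $C^k$ maps $f=(f_0,f_z):\mathbb R^{m+1}\to\mathbb R^{m+1}$ whose derivatives of orders $1,\dots,k$ are bounded and which satisfy

$$x^T\Lambda f(x)\le C-|x|^2 \tag{2}$$

for some constant $C$ and some positive definite matrix $\Lambda$. Put $\mathcal S_m=\bigcap_{k\ge1}\mathcal S_m^k$. This class contains all stable linear drifts. It is closed under adding elements of $C_b^\infty$, the bounded smooth maps with bounded derivatives.

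Any system with a constant nonsingular noise matrix and a nonzero linear output takes the form (1) at $\theta=0$ after a linear change of state and a rescaling of the output. The control term has the form shown whenever $\theta$ enters only the equation for $y$ and the noise in that equation is independent of the other noises.

By the usual Lyapunov argument, the process is geometrically ergodic. Its invariant law $\pi$ has a positive density, and $\int e^{c|x|^2}d\pi<\infty$ for some $c>0$. Unless stated otherwise, $x(t)$, $t\in\mathbb R$, is the stationary process at $\theta=0$, and $P_t$ is its semigroup. The *output law* is the law of the process $y$.

Two drifts $f,\tilde f$ with the same $m$ are *equivalent* if $f\circ\rho=(D\rho)\tilde f$ for some map $\rho(y,z)=(y,Uz+v)$ with $U$ orthogonal. Equivalent drifts have the same output law and the same function $J$.

Let $A=\frac12\Delta+f\cdot\nabla$, and regard functions as multiplication operators. Define the commutators

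$$B=[A,y]=\partial_y+f_0,\qquad X_1=[B,A],\qquad X_{j+1}=[B,X_j].$$

Since $[B,A]=(\partial_yf-\nabla f_0)\cdot\nabla-Af_0$, the coefficient of $\partial_y$ cancels. Hence $X_j=\beta_j\cdot\nabla_z+c_j$, where

$$\beta_j=\partial_y^{\,j}f_z-\partial_y^{\,j-1}\nabla_zf_0,\qquad c_1=-Af_0,\qquad c_{j+1}=\partial_yc_j-\beta_j\cdot\nabla_zf_0. \tag{3}$$

Thus the $X_j$ are first-order operators in $z$ alone, with $y$ as a parameter. A *Lie polynomial* is a linear combination of iterated commutators of its arguments.

**Lemma 1:** For each $r\ge1$ there is a multilinear Lie polynomial $Q_r$, of some degree $q_r$, with the following properties. Let $T_i=v_i\cdot\nabla+c_i$, $1\le i\le q_r$, be smooth first-order operators on $\mathbb R^m$.

a) If $m=r$, then $Q_r(T_1,\dots,T_{q_r})$ is multiplication by a function. If $m<r$, it is zero.

b) If $m=r$, the $T_i$ can be chosen to give this function any prescribed gradient at $0$.

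For $r=1$ one can take

$$
\begin{aligned}
Q_1&=\sum_{\sigma\in S_4}\operatorname{sgn}(\sigma)\,[T_{\sigma(1)},[T_{\sigma(2)},[T_{\sigma(3)},[T_{\sigma(4)},T_5]]]]\\
&=-2v_5\det\big(v_i,\;v_i',\;v_i'',\;c_i'\big)_{i=1}^4 .
\end{aligned}\tag{4}
$$

The proof is in Appendix A. Fix these polynomials, with $Q_1$ as in (4), and set

$$M_r=q_r\,r(r+2),\qquad d_r=q_r(M_r+1),\qquad k_r=4d_r.$$

For a system with $m\le r$, let $F^{(r)}$ be the vector function whose first component is $y$ and whose other components are

$$Q_r(X_{j_1},\dots,X_{j_{q_r}}),\qquad 1\le j_1,\dots,j_{q_r}\le M_r. \tag{5}$$

**Definition:** A drift $f\in\mathcal S_m$, $m\ge1$, is *regular* if $DF^{(m)}(x)$ has rank $m+1$ at every $x$.

We will use two properties of $F^{(r)}$. Both hold for $f\in\mathcal S_m^{k_r}$, $m\le r$.

**(F1)** For each component $F_i$ there is a noncommutative polynomial $W_i$, independent of $f$ and $m$ and of degree at most $d_r$ in $A$, such that $W_i(y,A)u=F_iu$ for all $u\in C^{2d_r}$.

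For smooth $f$ and $u$, this follows by expanding the commutators and applying Lemma 1a. It extends to the stated smoothness by mollification.

**(F2)** The $F_i$ and their derivatives up to order $2d_r$ are $O(1+|x|)$.

Indeed, each term of (5) is a product of one derivative of a $c_j$ and $q_r-1$ derivatives of components of the $\beta_j$. By (3), the former is $O(1+|x|)$ and the latter are bounded. The same holds after differentiation, and only derivatives of $f$ of order at most $M_r+q_r+2d_r\le k_r$ occur.

## III. Recovery of the Sensitivity

### A. Uniqueness of the System

Although $F^{(r)}(x(t))$ is not observed, its law is determined by the output law. A tilde marks the objects belonging to a second system.

**Lemma 2:** Let $m,\tilde m\le r$. If $f\in\mathcal S_m^{k_r}$ and $\tilde f\in\mathcal S_{\tilde m}^{k_r}$ have the same output law, then the processes $F^{(r)}(x(\cdot))$ and $\tilde F^{(r)}(\tilde x(\cdot))$ have the same law.

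*Proof:* Write $F=F^{(r)}$ and $d=d_r$. Let $\mathcal E^j$ be the space of complex $C^j$ functions whose derivatives of orders $0,\dots,j$ have polynomial growth. The semigroup $P_t$ preserves $\mathcal E^{2d}$. This is because the noise is additive, so the derivatives of $x(t)$ with respect to $x(0)$, of orders $1,\dots,2d$, have deterministic bounds.

For $u,\tilde u\in\mathcal E^0$ on the two state spaces, write $u\approx\tilde u$ if

$$E[\psi(y)\,u(x(0))]=E[\psi(\tilde y)\,\tilde u(\tilde x(0))]$$

for every bounded measurable functional $\psi$ of the output on $(-\infty,0]$. This relation is linear, and $1\approx1$ by hypothesis. It is preserved by three operations.

1. *Multiplication by $y$.* Absorb a truncation of $y(0)$ into $\psi$ and use dominated convergence.
2. *Application of $P_t$ and $\tilde P_t$.* By the Markov property and stationarity,
$$E[\psi(y)P_tu(x(0))]=E[\psi(y)u(x(t))]=E[\psi(y(\cdot-t))\,u(x(0))],$$
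and $\psi(y(\cdot-t))$ is again a functional of the past output.
3. *Application of $A$ and $\tilde A$, when $u,\tilde u\in\mathcal E^2$.* By Dynkin's formula, $(P_tu-u)/t\to Au$ pointwise with a polynomial bound.

Suppose that $u\approx\tilde u$ and both lie in $\mathcal E^{2d}$. By (F1) and operations 1 and 3, $F_iu\approx\tilde F_i\tilde u$. By (F2), these products again lie in $\mathcal E^{2d}$. We may therefore iterate, obtaining $(\xi\cdot F)^ju\approx(\xi\cdot\tilde F)^j\tilde u$ for all $j$ and all real vectors $\xi$.

The functions $F,\tilde F$ grow at most linearly and the invariant laws have Gaussian tails. Summing the exponential series thus gives

$$e^{i\xi\cdot F}u\approx e^{i\xi\cdot\tilde F}\tilde u,$$

and both sides lie in $\mathcal E^{2d}$.

For $t_1<\dots<t_l$, we have

$$E\exp\Big(i\sum_j\xi_j\cdot F(x(t_j))\Big)=\int e^{i\xi_1\cdot F}P_{t_2-t_1}\big(e^{i\xi_2\cdot F}\cdots P_{t_l-t_{l-1}}e^{i\xi_l\cdot F}\big)\,d\pi .$$

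The integrand is built from $1$ by operations that preserve $\approx$. Taking $\psi=1$ shows that the two processes have the same finite-dimensional distributions. ∎

**Theorem 1:** Let $f\in\mathcal S_m$ be regular. If $\tilde f\in\mathcal S_{\tilde m}^{k_m}$ has the same output law and $\tilde m\le m$, then $\tilde m=m$ and $\tilde f$ is equivalent to $f$. In particular, $J_{\tilde f}(\theta)=J_f(\theta)$ for every $\theta$, $b$, and $L$.

*Proof:* Write $F=F^{(m)}$, $\tilde F=\tilde F^{(m)}$, and $n=m+1$. If $\tilde m<m$, all components of $\tilde F$ except $y$ vanish by Lemma 1a. By Lemma 2 and the positivity of the invariant density, the same is true of $F$. This contradicts regularity, so $\tilde m=m$.

*Step 1: Two matching paths.* Put $\Gamma(u,v)=\nabla u\cdot\nabla v$. For $u,v\in C^2$, the process $\Gamma(u,v)(x(t))$ is the time derivative of the quadratic covariation of $u(x(t))$ and $v(x(t))$. That covariation is a limit in probability of sums computed from the two processes. Hence the equality in law of Lemma 2 extends to the vector $F^+$ consisting of all the functions

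$$F_i,\quad \Gamma(F_i,F_j),\quad \Gamma(F_a,\Gamma(F_i,F_j)),\quad \Gamma(F_a,\Gamma(F_b,\Gamma(F_i,F_j))).$$

Almost every path of either system on $[0,\infty)$ has the following properties.

(i) It is locally Hölder continuous with exponent $2/5$.

(ii) On no time interval does it stay in an affine hyperplane.

(iii) The empirical distribution of its time shifts converges weakly to the stationary path law.

For each system, choose a $\sigma$-compact set of such paths having probability one. Their images under $F^+$ and $\tilde F^+$ are Borel sets of probability one for the same law, so they intersect. We can therefore fix two paths, satisfying (i)–(iii) for their respective systems, with

$$F^+(x(t))=\tilde F^+(\tilde x(t))\qquad\text{for all }t\ge0. \tag{6}$$

*Step 2: Locally in time, the paths differ by a rigid motion.* Fix $t_0$. Choose $n$ components $F_I$ that form a chart near $x(t_0)$. By (6), the Gram matrices $DF_I\,DF_I^T$ at $x(t_0)$ and $D\tilde F_I\,D\tilde F_I^T$ at $\tilde x(t_0)$ agree. Hence $\tilde F_I$ is a chart near $\tilde x(t_0)$. The map $\Psi=F_I^{-1}\circ\tilde F_I$ is $C^4$, and $x(t)=\Psi(\tilde x(t))$ for $t$ near $t_0$.

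Let $G(\xi)$ and $\tilde G(\xi)$ be the two Gram matrices expressed in these charts. In the first chart, $\Gamma(F_a,\cdot)=\sum_bG_{ab}\,\partial/\partial\xi_b$ for $a\in I$, and likewise in the second. Since $G$ is invertible, (6) shows successively that the values, first derivatives, and second derivatives of $G$ and $\tilde G$ agree at each point $F_I(x(t))$.

With $Y=(DF_I)^{-1}\circ\Psi$, we have

$$D\Psi D\Psi^T-\mathrm{Id}=Y\,[(\tilde G-G)\circ\tilde F_I]\,Y^T .$$

This matrix and its first two derivatives therefore vanish at $\tilde x(t)$. The same holds for $h-\mathrm{Id}$, where $h=D\Psi^TD\Psi$, because the two matrices are conjugate by $D\Psi$. The identity

$$2\,\partial_k\Psi\cdot\partial_i\partial_j\Psi=\partial_ih_{jk}+\partial_jh_{ik}-\partial_kh_{ij}$$

and its first derivative now give $D^2\Psi=0$ and $D^3\Psi=0$ at $\tilde x(t)$, for every $t$ near $t_0$.

The matrix $O(t)=D\Psi(\tilde x(t))$ is orthogonal. By Taylor's formula and (i),

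$$|O(t')-O(t)|\le C|\tilde x(t')-\tilde x(t)|^3\le C'|t'-t|^{6/5}.$$

So $O(t)$ is a constant $O$ near $t_0$. In the same way, the increments of $x(t)-O\tilde x(t)$ are bounded by a constant times $|t'-t|^{8/5}$, so this vector is also constant near $t_0$.

*Step 3: The motion is global.* By (ii), the rigid motions obtained on overlapping intervals coincide. Hence $x(t)=\rho(\tilde x(t))$ for one rigid motion $\rho$ and all $t\ge0$. Since $y(t)=\tilde y(t)$, property (ii) also shows that $\rho$ preserves the coordinate $y$. Thus $\rho(y,z)=(y,Uz+v)$ with $U$ orthogonal.

By (iii), $\rho$ carries the stationary path law of the second system to that of the first. This law determines the drift almost everywhere, as $\lim_{t\downarrow0}t^{-1}E[x(t)-x(0)\mid x(0)]$, and hence everywhere by continuity. Therefore $f\circ\rho=(D\rho)\tilde f$. ∎

### B. Almost Every System Is Regular

We use "almost every" in the sense of prevalence [12]. Write $q=q_m$, $M=M_m$, and $K=M+q+1$. Let $\mathcal P_m$ be the finite-dimensional space of maps $e^{-|x|^2}p(x)$, where $p:\mathbb R^{m+1}\to\mathbb R^{m+1}$ is a polynomial of degree at most $K$.

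**Theorem 2:** For every $m\ge1$ and every $f\in\mathcal S_m$, the drift $f+\varphi$ is regular for Lebesgue-almost every $\varphi\in\mathcal P_m$.

*Proof:* The $K$-jet of a drift at a point is the list of its derivatives of order at most $K$ there. For $1\le j\le M$ and $|\alpha|\le q$, the quantities $\partial_z^\alpha\beta_j$ and $\partial_z^\alpha c_j$ are fixed polynomials in this jet. By (3) and induction on $j$,

$$
\begin{aligned}
\partial_z^\alpha\beta_j&=\partial_z^\alpha\partial_y^{\,j}f_z+(\text{derivatives of order at most } j-1\text{ in }y),\\
\partial_z^\alpha c_j&=-\tfrac12\partial_z^\alpha\partial_y^{\,j+1}f_0+(\text{a polynomial in derivatives of order at most } j\text{ in }y).
\end{aligned}
$$

Replacing the leading derivatives by the left-hand sides is a triangular polynomial change of coordinates on the space of jets. We may thus treat the left-hand sides as independent variables.

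Divide $\{1,\dots,M\}$ into $m+2$ groups, and each group into $m$ blocks of size $q$. Each block gives one function (5). Let $\omega_l$ be the determinant of the $z$-gradients of the $m$ functions in group $l$. It is a polynomial in the variables of that group only, and it is nonzero by Lemma 1b. Wherever some $\omega_l\ne0$, these $m$ functions and $y$ have independent gradients.

The $\omega_l$ depend on disjoint sets of variables. Their common zero set $\Sigma$ is therefore a finite union of submanifolds of codimension at least $m+2$.

Consider the map sending $(x,\varphi)$ to the $K$-jet of $f+\varphi$ at $x$. It is a submersion, since for fixed $x$ it is an affine bijection in $\varphi$. The preimage of $\Sigma$ has dimension at most

$$(m+1)+\dim\mathcal P_m-(m+2)<\dim\mathcal P_m.$$

Its projection to $\mathcal P_m$ is a null set, and it contains every $\varphi$ for which $f+\varphi$ is not regular. ∎

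### C. Convergence of Two Estimates

Choose continuous functionals $\psi_1,\psi_2,\dots$ whose means determine the output law, such that $|\psi_i|\le1$ and $\psi_i$ depends only on the output on $[0,i]$. Sines and cosines of rational linear combinations of values at rational times will do. Write $\mu_i(g)$ for the stationary mean of $\psi_i$ under the drift $g$.

Let $\bar m$ be a bound on the number of hidden coordinates, and put $k=\max_{r\le\bar m}k_r$. For $1\le r\le\bar m$ and integers $C\ge1$, let $\mathcal K(r,C)$ consist of the $g\in\mathcal S_r^k$ satisfying these conditions:

- The vector $g(0)$, the derivatives of orders $1,\dots,k$, and the Lipschitz constants of the derivatives of order $k$ are bounded by $C$.
- Inequality (2) holds with the constant $C$ and some $\Lambda$ whose eigenvalues lie in $[1/C,C]$.
- Some function (5) has absolute value at least $1/C$ at a point of the ball $|x|\le C$.

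By the Arzelà–Ascoli theorem, $\mathcal K(r,C)$ is compact for locally uniform convergence of derivatives up to order $k$.

**Lemma 3:** a) Let $g\in\mathcal S_m^1$, and let $\varphi_1,\dots,\varphi_p$ be bounded Lipschitz maps. The stationary means of $L(y)$ and $\psi_i$ under the drift $g+\sum_j\eta_j\varphi_j$ are real analytic in $\eta\in\mathbb R^p$. In particular, $s(g+\sum_j\eta_j\varphi_j)$ exists and is analytic in $\eta$.

b) The functions $\mu_i$ and $s$ are continuous on each $\mathcal K(r,C)$.

The proof is in Appendix B. We now use a standard minimum distance construction. For $T=2,4,8,\dots$, compute from the record on $[0,2T]$

$$\hat\mu_i=\frac1T\int_0^T\psi_i(y(t+\cdot))\,dt\quad(i\le T),\qquad \delta_T(g)=\sum_{i\le T}2^{-i}|\hat\mu_i-\mu_i(g)|.$$

Let $f$ be the true drift. Geometric ergodicity gives

$$E|\hat\mu_i-\mu_i(f)|^2\le C_f\,i/T. \tag{7}$$

Thus $E\delta_T(f)=O(T^{-1/2})$. By the Borel–Cantelli lemma, with probability one $\delta_T(f)\le T^{-1/4}$ for all large $T$. It follows that, uniformly in $g$,

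$$\delta_T(g)\to\sum_i2^{-i}|\mu_i(f)-\mu_i(g)|. \tag{8}$$

Let $\mathcal K_1,\mathcal K_2,\dots$ be compact sets of drifts on which the $\mu_i$ are continuous. Define $l_T$ as the first $l$ for which $\mathcal K_l$ contains a $g$ with $\delta_T(g)\le T^{-1/4}$. Suppose some set in the list contains a drift with the true output law, and let $l_*$ be the first such index. Then, with probability one,

$$l_T=l_*\quad\text{for all large }T. \tag{9}$$

Indeed, the finitely many earlier sets are eventually rejected, by (8) and compactness. The set $\mathcal K_{l_*}$ is eventually accepted, because $\delta_T(g)$ depends on $g$ only through its output law.

*Estimate 1 (no model).* List the sets $\mathcal K(r,C)$ in any order and put

$$\hat s_{T,1}=\max\{s(g):g\in\mathcal K_{l_T},\ \delta_T(g)\le T^{-1/4}\}.$$

*Estimate 2 (finitely many unknown parameters).* Suppose the drift belongs to a known family

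$$f_\eta=f_*+\sum_{j=1}^p\eta_j\varphi_j,\qquad f_*\in\mathcal S_m,\quad\varphi_j\in C_b^\infty,\quad\eta\in\mathbb R^p. \tag{10}$$

Let $\nu$ be the largest dimension of the span of the gradients $\nabla_\eta\mu_i(f_\eta)$, $i\ge1$, and let $\Omega$ be the set of $\eta$ where it is attained. The set $\Omega$ is open. Its complement is null, since it lies in the zero set of a nonzero analytic minor.

Near each point of $\Omega$, choose $\nu$ means $u=\mu_I$ with independent gradients. Complete them to coordinates $(u,v)$ ranging over an open box. By the maximality of $\nu$, every $\mu_i$ is independent of $v$ in this box. Fix one value $v_0$, and let $\Phi(u)$ be the sensitivity at the parameter $(u,v_0)$. The function $\Phi$ is smooth by Lemma 3a.

Cover $\Omega$ by countably many compact sets, each inside one such chart. Let $\mathcal K_l$ be the corresponding sets of drifts, with chart data $I_l$ and $\Phi_l$. Put

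$$\hat s_{T,2}=\Phi_{l_T}(\hat\mu_{I_{l_T}}).$$

Either estimate is set to zero when its formula is undefined.

**Theorem 3:** a) If $f\in\mathcal S_m$ is regular and $m\le\bar m$, then $\hat s_{T,1}\to s(f)$ with probability one.

b) In the family (10), $\hat s_{T,2}-s(f_\eta)=O_P(T^{-1/2})$ for every $\eta\in\Omega$ at which $f_\eta$ is regular. If the span of the $\varphi_j$ contains $\mathcal P_m$, this holds for almost every $\eta$.

*Proof:* a) The true drift lies in some $\mathcal K(m,C)$, so (9) applies. Suppose that $g\in\mathcal K(r,C)$ has the true output law.

If $r>m$, the functions (5) built from $Q_r$ vanish for $f$, by Lemma 1a. By Lemma 2 they vanish for $g$, contrary to the definition of $\mathcal K(r,C)$. Hence $r\le m$, and Theorem 1 gives $s(g)=s(f)$.

By (8), every limit point of the maximizers in the compact set $\mathcal K_{l_*}$ has the true output law. The continuity of $s$ completes the proof.

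b) Again (9) applies. The chart with index $l_*$ contains a parameter $(u,v)$ with the true output law. Thus $u=\mu_{I_{l_*}}(f_\eta)$, and $(u,v_0)$ has the true output law as well. Theorem 1 gives $\Phi_{l_*}(u)=s(f_\eta)$. The rate follows from (7) and the smoothness of $\Phi_{l_*}$. The last assertion follows from Theorem 2 and Fubini's theorem. ∎

### D. Discussion

Theorem 1 determines every property that is invariant under rigid motions of $z$. This includes the whole curve $J_f(\theta)$ and whether detailed balance holds, a question that a scalar record cannot settle for linear systems [7]. The theorem also shows that two regular systems of any orders with the same output law are equivalent: apply it to the system of larger order.

Arbitrary competitors of larger order cannot be allowed. The following construction passes the noise through an all-pass filter.

**Theorem 4:** Let $b\equiv1$. For every $f\in\mathcal S_m$ and every $\lambda\in(-1,1)$, there is a drift $\tilde f\in\mathcal S_{m+1}$ with the same output law such that $J_{\tilde f}(\theta)=J_f(\lambda\theta)$ for all $\theta$ and $L$. In particular, $s(\tilde f)=\lambda s(f)$.

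*Proof:* Choose $\kappa>0$ with $\lambda=(1-\kappa^2)/\alpha$, where $\alpha=1+\kappa^2$. Add a hidden coordinate $\zeta$ with independent noise $w_*$. Write $u=\zeta-\kappa y$, and let

$$dx=[f(x)+(2\kappa u+\theta)e_0]\,dt+dw,\qquad d\zeta=[\kappa f_0(x)-(1-\kappa^2)u]\,dt+dw_* .$$

With $w=(w_0,w_z)$, it follows that

$$du=-(\alpha u+\kappa\theta)\,dt+dw_*-\kappa\,dw_0 .$$

The new drift at $\theta=0$ has bounded derivatives. It satisfies (2) for a multiple of the quadratic form $x^T\Lambda x+Cu^2$ with $C$ large.

Start $u$ in its stationary law and $x$ at $0$. Then $u=-\kappa\theta/\alpha+u^\circ$ with $u^\circ$ centered, and

$$dy=[f_0(x)+\lambda\theta]\,dt+d\bar w,\qquad d\bar w=dw_0+2\kappa u^\circ dt .$$

The process $\bar w$ is centered and Gaussian, has stationary increments, and is independent of $w_z$. At frequency $\omega$, the squared moduli of its transfer functions from $w_0$ and $w_*$ sum to

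$$\frac{|i\omega+1-\kappa^2|^2+4\kappa^2}{|i\omega+\alpha|^2}=1 .$$

So $\bar w$ is a Wiener process. By pathwise uniqueness, $x$ has the law of the original system started at $0$ with parameter $\lambda\theta$. Letting time tend to infinity gives equality of the stationary laws of $x$. ∎

## IV. An Example

For one hidden coordinate, regularity can be checked by hand. Put

$$R_j=(\beta_j,\ \partial_z\beta_j,\ \partial_z^2\beta_j,\ \partial_zc_j).$$

*If $R_1,\dots,R_{15}$ span $\mathbb R^4$ at every point, then $f\in\mathcal S_1$ is regular.* To see this, fix a point and choose four rows whose determinant $\omega$ is nonzero there. By (4), each $-2\beta_j\omega$ is a component of $F^{(1)}$. The derivative $\partial_z(\beta_j\omega)=\omega\,\partial_z\beta_j+\beta_j\,\partial_z\omega$ is a nonzero linear functional of $R_j$. It therefore cannot vanish for all $j$.

Now take a stable matrix $H=\begin{pmatrix}a_1&a_2\\a_3&a_4\end{pmatrix}$, the performance function $L(y)=y$, and the system

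$$
\begin{aligned}
dy&=(a_1y+a_2z+\theta)\,dt+dw_0,\\
dz&=[a_3y+a_4z+\varepsilon\sin(y+z)]\,dt+dw_1 .
\end{aligned}\tag{11}
$$

When $\varepsilon=0$, the sensitivity is $-a_4/\det H$. The output at $\theta=0$ is centered and Gaussian, with spectral density

$$\frac{\omega^2+a_2^2+a_4^2}{|\det(i\omega\,\mathrm{Id}-H)|^2}.$$

The matrices

$$H_+=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad H_-=\begin{pmatrix}-3&1\\-4&1\end{pmatrix}$$

both give the density $(\omega^2+2)/(\omega^2+1)^2$. Their sensitivities are $+1$ and $-1$. No record, however long, tells the operator in which direction to move $\theta$.

Suppose instead that $\varepsilon\ne0$, $a_2\ne0$, and $a_3\ne a_2$. Let $\sigma_j$ be the $j$th derivative of the sine at $y+z$. From (3), $\beta_1=a_3-a_2+\varepsilon\sigma_1$. For $j\ge2$, we have $\beta_j=\varepsilon\sigma_j$, and $c_j=-ja_2\varepsilon\sigma_{j-1}$ up to an additive constant. Hence

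$$R_j=\varepsilon(\sigma_j,\ \sigma_{j+1},\ -\sigma_j,\ -ja_2\sigma_j),\qquad j\ge2 .$$

The vector $R_j+R_{j+2}=(0,0,0,2\varepsilon a_2\sigma_j)$ is nonzero for $j=2$ or $j=3$. The first two entries of $R_2$ and $R_3$ have determinant $-\varepsilon^2$. Thus $R_2,\dots,R_5$ span the hyperplane on which the first and third entries sum to zero. For $R_1$ that sum is $a_3-a_2\ne0$.

System (11) is therefore regular. This covers both $H_+$ and $H_-$ for every $\varepsilon\neq0$, and Estimate 1 converges to the correct sensitivity for each.

## V. Conclusion

For almost every stable system of the form (1) with smooth drift and bounded derivatives, a passive record of one coordinate determines the performance sensitivity among systems of no larger order. Given only an upper bound on the order, the sensitivity can be estimated consistently. In this sense the principle suggested in [1] holds without a model, without the hidden state, and without the input noise. It can fail for linear systems, and it fails if competitors of arbitrary order are admitted.

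The rank condition is proved only to be sufficient. Estimate 1 shows that consistent estimation is possible, but we give no rate or efficient algorithm for it. Degenerate noise, state-dependent noise, and controls acting directly on hidden coordinates are not treated.

## Appendix

### A. Proof of Lemma 1

Let $\mathfrak g=\mathfrak{sl}_{r+1}(\mathbb R)$, of dimension $N=r^2+2r$. It is realized on $\mathbb R^r$ as the span of the vector fields $\partial_i$, $z_i\partial_j$, and $z_i\sum_lz_l\partial_l$. We evaluate an associative polynomial on a Lie algebra by substituting the operators $\operatorname{ad}u=[u,\cdot\,]$. In this appendix, $X,Y,U,V,Z$ denote variables.

*Step 1: An alternating polynomial.* We construct a multilinear associative polynomial $R$ whose variables fall into blocks of size $N$. It will be alternating in each block, and it will have a value $S\in\operatorname{End}\mathfrak g$ with $S^2\neq0$.

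Let $\mathsf K(u,v)=\operatorname{tr}(\operatorname{ad}u\operatorname{ad}v)=2(r+1)\operatorname{tr}(uv)$ be the Killing form. Then $\mathsf K(u,v^T)$ is an inner product, and for it $(\operatorname{ad}u)^*=\operatorname{ad}(u^T)$. Let $E=(E_1,\dots,E_N)$ be an orthonormal basis, and write $E^T=(E_1^T,\dots,E_N^T)$.

The complexified adjoint representation is irreducible. By Burnside's theorem, the $\operatorname{ad}E_j$ generate $\operatorname{End}\mathfrak g$. They are linearly independent, so there are linear maps $p_i$ of $\operatorname{End}\mathfrak g$ into itself with $p_i(\operatorname{ad}E_j)=\delta_{ij}\mathrm{Id}$. Therefore

$$\sum_\sigma\operatorname{sgn}(\sigma)\,p_1(\operatorname{ad}E_{\sigma(1)})\cdots p_N(\operatorname{ad}E_{\sigma(N)})=\mathrm{Id}.$$

Every linear map of a full matrix algebra into itself is a sum of maps $T\mapsto T'TT''$. Expand the $p_i$ in this way, and expand the factors $T',T''$ in words in the $\operatorname{ad}E_j$. At least one resulting term is nonzero. This gives a multilinear associative polynomial $g(X_1,\dots,X_N;Y_1,\dots,Y_h)$, alternating in $X$, such that

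$$g_a:=g(E;E_{a_1},\dots,E_{a_h})\ne0$$

for some multi-index $a$. Let $g^*$ be $g$ with all its words reversed.

For a multilinear polynomial $p$ alternating in $X$, and new variables $U,V$, put

$$\tau_{U,V}\,p=\sum_{i=1}^Np(X_1,\dots,[U,[V,X_i]],\dots,X_N;\dots).$$

This is again a multilinear associative polynomial alternating in $X$. On $\mathfrak g$, an alternating $N$-linear map is a multiple of the determinant. The value of $\tau_{U,V}\,p$ on $\mathfrak g$ is therefore $\mathsf K(U,V)$ times that of $p$.

Introduce further blocks $X',U^1,\dots,U^h,V^1,\dots,V^h$ of size $N$. Start from

$$g(X;U^1_1,\dots,U^h_1)\;g^*(X';V^1_1,\dots,V^h_1).$$

Apply $\tau_{U^l_i,V^l_i}$ for all $l\le h$ and $2\le i\le N$. Then antisymmetrize over each block $U^l$ and each block $V^l$. Call the result $R$.

Evaluate $R$ at $X=U^l=E$ and $X'=V^l=E^T$. Since $\mathsf K(E_i,E_j^T)=\delta_{ij}$, only equal permutations of $U^l$ and $V^l$ contribute. The value is

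$$S=((N-1)!)^h\sum_ag_ag_a^* .$$

It is self-adjoint and nonzero, so $S^2\ne0$.

*Step 2: Weights.* Give the vector field $z^\alpha\partial_i$ the weight $|\alpha|-1$, and the function $z^\alpha$ the weight $|\alpha|$. Weights add under commutators. There are $r$ monomial fields of weight $-1$ and $r^2$ of weight $0$. All others have weight at least $1$. Hence

$$\text{any } j \text{ distinct monomial fields have total weight at least } j-2r-r^2=j-N. \tag{12}$$

The value at $0$ of a multilinear differential expression depends only on finite Taylor expansions of its arguments. To prove that it vanishes, it suffices to consider monomials, which may be taken distinct within each alternating block. For the expressions below, vanishing at every point then follows by translation.

In particular, *$R$ evaluated on arbitrary vector fields annihilates every function.* It annihilates constants. By (12), when its arguments are monomial fields, it maps a nonconstant monomial to zero or to a homogeneous polynomial of positive degree. Either vanishes at $0$.

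*Step 3: The polynomial $Q_r$.* Take variables $X_0,\dots,X_N$, and let $X^{(i)}$ be this list with $X_i$ omitted. Define

$$Q_r=\sum_{i=0}^N(-1)^i\big[\,R(Y)\,R(X^{(i)},Y')\,Z,\ X_i\,\big].$$

Here $X^{(i)}$ fills one block of the second copy of $R$. The lists $Y,Y'$ consist of new variables filling all remaining blocks, and $Z$ is one more variable.

This is a multilinear Lie polynomial. It is alternating in the $N+1$ variables $X_i$ and in each block of $Y$ and $Y'$. By (12), a nonzero value on monomial fields has weight at least $1+0-1=0$, and so vanishes at the origin. Thus $Q_r$ vanishes on all vector fields on $\mathbb R^r$.

The map $v\cdot\nabla+c\mapsto v\cdot\nabla$ is a Lie homomorphism. Hence $Q_r$, evaluated on first-order operators on $\mathbb R^r$, has no first-order part. If $m<r$, the map $v\cdot\nabla+c\mapsto v\cdot\nabla+c\,\partial_{m+1}$ embeds the Lie algebra of first-order operators on $\mathbb R^m$ in that of vector fields on $\mathbb R^r$. In that case $Q_r$ vanishes entirely. This proves a).

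For b), let $X_0$ be a function $c$. Assign elements of $\mathfrak g$ to the blocks so that $R(Y)$ and $R(X^{(0)},Y')$ both equal $S$ on $\mathfrak g$. Choose $Z\in\mathfrak g$ with $v=S^2Z\ne0$.

For $i\ge1$, the expression $R(X^{(i)},Y')Z$ contains $c$, so it is a function. By Step 2, $R(Y)$ annihilates it. Only the term $i=0$ remains, and

$$Q_r=[v,c]=v\cdot\nabla c .$$

After a translation we may assume $v(0)\ne0$. For a quadratic form $c$, the gradient of $Q_r$ at $0$ is $(D^2c)\,v(0)$, which can be any vector. This proves b).

*Step 4: Formula (4).* Constants commute with all the operators, so they do not contribute. Four distinct elements of $\{z^a\partial:a\ge0\}\cup\{z^a:a\ge1\}$ have total weight at least $1$. Equality holds only for $\{\partial,z\partial,z^2\partial,z\}$. An operator of positive weight has coefficients vanishing at $0$. So the only contribution at $0$ comes from this set together with $T_5=\partial$.

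Group the 24 terms according to the position of $z$, from outermost to innermost. The four groups contribute $-4$, $2$, $-2$, and $0$, for a total of $-4$. The determinant in (4) equals $2$ for these operators, which proves the formula. Properties a) and b) for $Q_1$ follow from it directly. ∎

### B. Proof of Lemma 3

We use Harris's theorem in the form given in [20]. Suppose a Markov kernel $P$ satisfies $PV\le\gamma V+C_0$, with $V\ge1$ and $\gamma<1$. Suppose also that $P(x,\cdot)\ge\epsilon\nu_0$ on $\{V\le R\}$, for a probability measure $\nu_0$, some $\epsilon>0$, and some $R>2C_0/(1-\gamma)$. Then $P^j-\pi$ tends to zero geometrically as an operator on the space $\mathfrak B$ of Borel functions with norm $\sup|u|/V$. The constants depend only on $\gamma,C_0,\epsilon,R$.

Take $P=P_1$ and $V=(1+x^T\Lambda x)^a$, with $a\ge1$ so large that $L\in\mathfrak B$. The first hypothesis follows from (2). The second follows from a lower bound for the transition density on bounded sets, which comes from Girsanov's formula and Jensen's inequality for the Brownian bridge. The constants are uniform on $\mathcal K(r,C)$, also after adding $\theta be_0$ with $\theta$ bounded. Thus the operator $\mathsf Z=\sum_{j\ge0}(P_j-\pi)$ is bounded on $\mathfrak B$, uniformly on $\mathcal K(r,C)$.

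a) Write $\varphi_\eta=\sum_j\eta_j\varphi_j$. Girsanov's formula gives

$$P_1^\eta u(x)=E_x\Big[u(x(1))\exp\Big(\int_0^1\varphi_\eta\cdot dw-\frac12\int_0^1\varphi_\eta\cdot\varphi_\eta\,dt\Big)\Big].$$

The $\varphi_j$ are bounded and $E_xV(x(1))^2\le CV(x)^2$. By the Cauchy–Schwarz inequality, the right side defines an entire function of $\eta\in\mathbb C^p$ with values in the bounded operators on $\mathfrak B$.

For real $\eta$, invariance gives

$$\pi_\eta(P_1^\eta-P_1)\mathsf Z=\pi_\eta(\mathrm{Id}-P_1)\mathsf Z=\pi_\eta-\pi .$$

Hence, for small $\eta$,

$$\pi_\eta=\pi\sum_{j\ge0}\big[(P_1^\eta-P_1)\mathsf Z\big]^j. \tag{13}$$

This proves analyticity of the mean of $L$ near $0$. For $\psi_i$, apply $\pi_\eta$ to the function $x\mapsto E_x^\eta\psi_i$. That function is analytic in $\eta$ with values in $\mathfrak B$, by Girsanov's formula on $[0,i]$. The argument can be centered at any $\eta$. Including $be_0$ among the perturbations gives the assertion about $s$.

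b) Let $g_j\to g$ in $\mathcal K(r,C)$, fix $\theta$, and start the systems at $0$. On $[0,t]$, the relative entropy of the law for $g$ with respect to the law for $g_j$ is

$$\frac12E\int_0^t|g_j-g|^2(x(t'))\,dt'.$$

It tends to zero by dominated convergence, so the laws converge in total variation. Together with uniform moment bounds, this gives convergence of the means of $L(y(t))$ and $\psi_i(y(t+\cdot))$ for each $t$. Uniform geometric ergodicity allows $t\to\infty$. Thus $\mu_i(g)$ and $J_g(\theta)$ are continuous in $g$.

Finally, (13) gives $J_g(\theta)=J_g(0)+\theta s(g)+O(\theta^2)$ uniformly on $\mathcal K(r,C)$. Hence $s$ is a uniform limit of continuous difference quotients. ∎
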